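# Separability Is a Knife Edge: Factor-Two Lower Bounds for Symmetric Altruism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal can pay to create reciprocal altruism in a networked public goods game, so that a chosen investment profile becomes an equilibrium. Yu, Kempe and Vorobeychik solved this problem exactly for uniform separable linear utilities, and within a factor $2+\epsilon$ when everyone is to invest. We show that an arbitrarily small loss of separability destroys the first result. Let an investing neighbor be worth $\kappa$ times as much to a non-investor as to an investor, so that $\kappa=1$ is the separable case. For every rational $\kappa>1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm has a ratio below $2-2/D(\kappa)$, for an explicit step function $D$. This bound tends to $2$ as $\kappa$ decreases to $1$. Two algorithms show how sharp it is. The first achieves ratio $2$ when non-investors form clusters of bounded size, as in our hard instances, and marginal benefits are polynomially bounded integers. The second handles every target, provided that no two non-investors are initially altruistic towards each other, and matches the lower bound up to $o(1/\kappa)$ as $\kappa\to\infty$.

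## 1 Introduction

A vaccinated person gains less from her neighbors' vaccinations than an unvaccinated person does. Likewise, a firm with good security gains less from the precautions of its partners. This dependence makes a public goods game strategic, since it is the reason why one agent's best decision depends on what the others do.

Yu, Kempe and Vorobeychik [2021] asked how a principal can steer such a game by making pairs of agents care about each other. For reciprocal altruism, with edges bought one at a time, they obtained two positive results:

- an exact algorithm for *uniform separable linear* (USL) utilities;
- a $(2+\epsilon)$-approximation when the target has everyone investing.

For general utilities and targets, they showed that even feasibility is NP-complete. USL utilities, however, exclude the effect described above. Under them, every agent has a dominant strategy.

How much is lost when a little strategic interaction is restored? We keep utilities uniform and linear, and let the slope for a non-investor, or *free rider*, be $\kappa$ times the slope for an investor. Feasibility remains easy, and for $\kappa$ close to $1$ one might expect an approximation ratio close to $1$.

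This expectation is wrong. For $\kappa>1$, define

$$
k=\lceil\kappa\rceil-1,\qquad t=\left\lceil\frac1{\kappa-k}\right\rceil,\qquad D=D(\kappa)=kt+1. \tag{1}
$$

Our main theorem rules out every ratio below $2-2/D$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It holds even if an arbitrarily small fraction of the agents are free riders.

| $\kappa$ | 1.01 | 1.1 | 1.5 | 2 | 2.1 | 3 | 10 | 10.5 |
|---|---|---|---|---|---|---|---|---|
| $2-2/D$ | 1.980 | 1.818 | 1.333 | 1 | 1.905 | 1.333 | 1.800 | 1.905 |

The factor $2$ is the right one for these instances. We extend the approximation argument of Yu et al. to targets whose free riders form clusters of bounded size, for polynomially bounded integer marginal benefits, and show that it is optimal on that class. Under the Exponential Time Hypothesis (ETH), one free rider is enough for optimality, if $\kappa$ may grow.

The oscillation in the table is also real, at least for large $\kappa$. When the initial network has no edge between free riders, we give an algorithm for arbitrary targets whose ratio is $2-2/D+o(1/\kappa)$. Under the same complexity assumption, the best possible ratio is therefore $2-(2+o(1))/\kappa$ at integers and $2-(1+o(1))/\kappa$ at half-integers.

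**Related Work.** Three lines of research bear on these results. The first is network design for public goods games. The exact algorithm of Yu et al. rests on the degree-set algorithm of Kempe, Yu and Vorobeychik [2020]. Maiti and Dey [2022] proved that altruism design is NP-hard on trees and on graphs of bounded degree. We know of no earlier constant-factor lower bound for a class of altruism design instances whose feasibility is easy to decide.

The second is edge covering. Pritchard and Chakrabarty [2011] proved hardness of $17/16-\epsilon$ for demand edge cover. For flexible edge cover, Chandrasekaran and Kalathur [2026] proved hardness of $496/495-\epsilon$ and gave a $1.78$-approximation on simple graphs. Their algorithm lets a random set of vertices buy edges first, and a similar sample appears in our analysis. Both problems have only covering constraints, whereas free riders impose packing constraints. Gandhi and Kortsarz [2013] relate budgeted edge covering to dense subgraphs, as our reduction with one free rider does.

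The third is constraint satisfaction. Our main reduction starts from the PCP of Minzer and Zheng [2024]. The idea of sparsifying such an instance until only about one constraint per variable can be satisfied is due to Lee and Manurangsi [2024], building on Trevisan [2001]. We need this property for lists of labels, so we sample label pairs instead of constraints. The new step is to make a slight non-separability act as a fixed charge that exactly cancels the remaining savings.

## 2 Public Goods Games with Reciprocal Altruism

We use the model of Yu et al. [2021].

**The Game:** The agents are the vertices of a simple graph $H=(V,E_H)$. Agent $i$ chooses $x_i\in\{0,1\}$, and $n_i$ counts her investing neighbors. She receives $g_i(x_i,n_i)-c_ix_i$, where $g_i$ is non-negative and non-decreasing.

**Altruism:** An undirected altruism graph $G$ and a strength $a>0$ add the term $a\,g_j(x_j,n_j)$ to her utility for every $j$ adjacent to her in both $G$ and $H$. Edges outside $H$ have no effect, so we take $G\subseteq H$.

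Fix a target profile, and evaluate the following quantities at it:

$$
\Delta_j^-=g_j(x_j,n_j)-g_j(x_j,n_j-1),\qquad \Delta_j^+=g_j(x_j,n_j+1)-g_j(x_j,n_j),
$$

and $\theta_i=c_i-g_i(1,n_i)+g_i(0,n_i)$. We call $\theta_i$ the *threshold* of $i$. The target is a pure Nash equilibrium exactly when

$$
a\sum_{j:\,ij\in G}\Delta_j^-\ge\theta_i\ \text{ for each investor } i,\qquad
a\sum_{j:\,ij\in G}\Delta_j^+\le\theta_i\ \text{ for each free rider } i. \tag{2}
$$

## 3 The Design Problem

**Definition 3.1 (Symmetric Altruism Network Modification, ANM).** **Given:** a game, a target profile, an initial altruism graph, and a cost $\gamma_e\ge0$ for adding or removing each edge $e$. **Goal:** reach a graph $G$ satisfying (2) at minimum total cost $\mathrm{OPT}$.

We call an edge of $H$ a *link* if it joins two investors, and a *tie* if it joins an investor to a free rider. A *cluster* is a connected component of $H$ after all links are deleted.

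**Uniform Linear Utilities:** Utilities are *uniform linear with ratio* $\kappa$ if

$$
g_i(x,n)=h_i(x)+\Delta_x\,n,\qquad \Delta_0=\kappa\Delta_1>0,
$$

where the slopes $\Delta_0,\Delta_1$ are common to all agents. Divide the thresholds by $a\Delta_1$. If $i$ has $d_i$ investors and $m_i$ free riders as neighbors in $G$, then (2) becomes

$$
d_i+\kappa m_i\ge\theta_i\ \text{ for investors},\qquad d_i+\kappa m_i\le\theta_i\ \text{ for free riders}. \tag{3}
$$

Any non-negative thresholds can be realized with one common function $g$. Take $a=\Delta_1=1$, $h(0)=0$, $h(1)=\kappa|V|$ and $c_i=\theta_i+\kappa|V|-(\kappa-1)n_i$. Our reductions therefore specify only thresholds.

Feasibility of (3) is easy to decide. Include all links, exclude all edges between free riders, and solve a bipartite degree-constrained subgraph problem on the ties.

## 4 Lower Bounds

### 4.1 Weak Interaction

If $\kappa=1$, the reduction of Yu et al. solves ANM exactly, and their proof covers every target. If everyone invests, only the slope $\Delta_1$ matters, so the same algorithm works for every $\kappa$. The next theorem shows what happens when both assumptions fail slightly.

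**Theorem 4.1.** *Fix a rational $\kappa>1$ and $\epsilon>0$, and let $t$ and $D$ be as in (1). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, ANM with uniform linear utilities of ratio $\kappa$ has no polynomial-time $(2-2/D-\epsilon)$-approximation, even when*

- *the initial altruism graph is empty,*
- *all edge costs are $0$ or $1$,*
- *all agents have the same function $g$,*
- *at most an $\epsilon$ fraction of the agents are free riders, and*
- *each cluster contains at most $t$ free riders.*

The proofs of this and the later results are in the Supplementary Material. For intuition, let $\kappa=1+1/t$ and consider an investor with threshold $t+1$. She is satisfied by $t$ ties. If she lacks $u\ge1$ of them, she needs $u+1$ links. The extra link is a fixed charge, however close $\kappa$ is to $1$.

In a yes-instance, the missing ties can be concentrated on a few investors, who share almost all their links with one another. Each missing tie then costs about $1/2$. In a no-instance, every relevant set of investors spans barely more links than a forest. Sharing recovers only the fixed charges, and each missing tie costs about $1$.

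Complementing the graph gives the same behavior on the other side of $\kappa=1$.

**Corollary 4.2.** *Fix a rational $0<\kappa<1$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, ANM with uniform linear utilities of ratio $\kappa$ and initial graph $H$ has no polynomial-time $(2-2/D(1/\kappa)-\epsilon)$-approximation.*

### 4.2 A Single Free Rider

Under a stronger hypothesis, the target need only differ from full investment in one agent.

**Proposition 4.3.** *Assume ETH. For every $\epsilon>0$, ANM has no deterministic polynomial-time $(2-\epsilon)$-approximation, even with one free rider and uniform linear utilities whose ratio is an integer $\kappa\le|V|$ given in the input.*

## 5 Tightness of the Bounds

### 5.1 Small Clusters

The approximation of Yu et al. lets each investor buy her own links and takes the union. This idea extends to some targets with free riders.

**Proposition 5.1.** *For every fixed $t$, ANM has a polynomial-time $2$-approximation when*

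- *each cluster contains at most $t$ free riders, and*
- *all $\Delta_j^-$ and $\Delta_j^+$ are polynomially bounded integers.*

For fixed rational $\kappa$, scaling the utilities puts the instances of Theorem 4.1 in this class. At an integer $\kappa\ge2$, those instances have one free rider per cluster and $D=\kappa$. We obtain the following.

**Corollary 5.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $t\ge1$. The best approximation ratio for the class in Proposition 5.1 is exactly $2$. For its uniform linear instances with $\kappa=1+1/t$, the best ratio lies between $2/\kappa$ and $2$.*

### 5.2 Arbitrary Targets

For uniform linear utilities, the restriction on clusters can be dropped.

**Theorem 5.3.** *For every fixed rational $\kappa>1$, there is a deterministic polynomial-time algorithm for ANM with arbitrary targets and costs, when*

- *utilities are uniform linear with ratio $\kappa$, and*
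- *the initial graph has no edge between two free riders.*

*Its ratio is at most $4$ for every $\kappa$. As $\kappa\to\infty$, its ratio is at most*

$$
2-\frac{2}{D(\kappa)}+O\!\left(\kappa^{-4/3}\log\kappa\right).
$$

The algorithm divides each investor's requirement into blocks of about $\kappa$ links, any one of which can be replaced by a tie. A minimum-cost flow decides which blocks to replace. Local search first buys the links of a few blocks, and these links act as discounts for neighboring blocks. The resulting saving is essentially one link per block, which is the most that the lower bound allows.

The condition on the initial graph cannot be removed. Take a Set Cover instance with sets of size at most $\kappa$, and give every agent below threshold $\kappa$. Each set is a free rider, initially joined to a private free rider by an edge that costs $1$ to remove. Each element is an investor who can be tied at no cost to the sets containing it. A set can accept ties only after its private edge is removed, so this is exactly Set Cover. It is NP-hard to approximate within $\ln\kappa-O(\ln\ln\kappa)$ [Trevisan, 2001].

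## 6 Conclusion

The tractability of symmetric altruism design under USL utilities is not stable. Arbitrarily weak strategic interaction makes the problem hard to approximate within nearly $2$. For large $\kappa$, and no initial altruism between free riders, the best ratio depends on the fractional part of $\kappa$ as described by (1).

Several gaps remain. For $\kappa$ near $1$ and unbounded clusters, the best ratio in the setting of Theorem 5.3 is only located between nearly $2$ and $4$. The lower bound is vacuous at $\kappa=2$. Our reductions need free riders, so they do not determine the best ratio for full investment with heterogeneous utilities. Finally, the discontinuity at $\kappa=1$ concerns exact equilibria, and it would be interesting to know how much slack in the incentives removes it.

---

# Supplementary Material

## A Proof of Theorem 4.1

A bipartite 2-CSP has a variable at each vertex of a bipartite graph and a binary constraint on each edge. The value of an assignment is the fraction of constraints it satisfies. We use the following result, with both alphabets padded to the same size by labels that satisfy nothing.

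**Lemma A.1 (Theorem 1.3 of Minzer and Zheng [2024]).** *For every $\delta>0$ there are arbitrarily large constants $q$ for which the following is NP-hard. Given a bipartite 2-CSP with alphabet size $q$, distinguish between optimal value at least $1-\delta$ (a yes-instance) and at most $q^{\delta-1}$ (a no-instance).*

Fix a small $\eta>0$. Choose, in this order:

- an integer $C\ge D$ with $D\,(C/2-8\sqrt C)/(C+1)\ge D/2-\eta$;
- a number $0<\delta\le1/\sqrt C$ with $(1-\delta)(1+\eta)>1$;
- an alphabet size $q\ge t/\epsilon$ from Lemma A.1 with

$$
eq\,\bigl(e\,t^2C\,q^{\delta-1}\bigr)^{1+\eta}\le\tfrac15. \tag{4}
$$

The last choice is possible because the total exponent of $q$ in (4) is negative.

**Construction.** Let $E$ be the set of constraints, and assume that no variable is isolated. Each variable $v$ gives rise to $C\deg(v)$ *clouds*, so there are $n=2C|E|$ clouds. A cloud contains:

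- $q$ *label agents*, one for each label, who are investors with threshold $D$;
- $t$ *guards*, who are free riders with threshold $q-1$.

Within a cloud, each guard is adjacent to each label agent at cost $0$. There are also $D$ *spare* investors with threshold $0$, adjacent to all label agents at cost $1$.

Finally, we draw a random graph $\Gamma$ of links of cost $1$. Consider the agent for label $\sigma$ in a cloud of $u$ and the agent for label $\sigma'$ in a cloud of $v$. Join them, independently of all other pairs, with probability

$$
\frac{\text{number of constraints between }u\text{ and }v\text{ satisfied by }(\sigma,\sigma')}{\deg(u)\deg(v)}.
$$

The initial altruism graph is empty. The instance is always feasible and has all the properties listed in the theorem.

A *transversal* is a set with one label agent from each cloud. It defines a random assignment, in which each variable takes the label of one of its clouds chosen uniformly. If this assignment has expected value $\lambda$, then the expected number of edges of $\Gamma$ inside the transversal is

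$$
C^2|E|\,\lambda=\lambda\,Cn/2. \tag{5}
$$

**Lemma A.2.** *Each of the following holds with probability at least $3/4$.*

*(a) In a yes-instance, some transversal $T$ spans a subgraph of $\Gamma$ with maximum degree at most $D$ and at least $(D/2-\eta)n$ edges.*

*(b) In a no-instance, every set $S$ with between $1$ and $t$ label agents from each cloud spans at most $(1+\eta)|S|$ edges of $\Gamma$.*

*Proof.* (a) Let $T$ follow an assignment of value at least $1-\delta$, and let $Y_i$ be the degree of $i$ in $\Gamma[T]$. Each $Y_i$ is a sum of independent indicators with mean at most $C$, so its variance is at most $C$. By (5), the means sum to at least $(1-\delta)Cn$. Hence $X=\sum_{i\in T}|Y_i-C|$ satisfies

$$
\mathbb E X\le\sqrt C\,n+\delta Cn\le2\sqrt C\,n.
$$

With probability at least $3/4$ we have $X\le8\sqrt C\,n$.

Delete edges until all degrees are at most $C$. At least $\frac12\sum_iY_i-\sum_i(Y_i-C)_+\ge Cn/2-X$ edges remain. By Vizing's theorem they split into $C+1$ matchings. By the choice of $C$, the $D$ largest matchings form the required subgraph.

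(b) Fix such a set $S$, of size $z\ge n$. It is a union of $t$ transversals. Combining the left clouds of one with the right clouds of another gives $t^2$ transversals, and every potential edge inside $S$ lies in one of them. By (5), the expected number $\mu$ of edges inside $S$ is at most $t^2Cq^{\delta-1}z$.

A sum of independent indicators with mean $\mu$ is at least $x$ with probability at most $(e\mu/x)^x$. So $S$ spans more than $(1+\eta)z$ edges with probability at most $(e\,t^2Cq^{\delta-1})^{(1+\eta)z}$. There are at most $\binom{qn}{z}\le(eq)^z$ sets of size $z$. By (4), the total failure probability is at most $\sum_{z\ge1}5^{-z}=1/4$. ∎

Write $\varphi=\kappa-k$. The definition of $t$ gives $\varphi t\ge1$ and $\varphi(t-1)<1$.

First, suppose that (a) holds. Tie each label agent outside $T$ to all $t$ guards of her cloud. She receives $\kappa t\ge kt+1=D$, and each guard has $q-1$ neighbors. Buy the subgraph from (a), and raise the degree of each agent in $T$ to $D$ using spare agents. This satisfies (3). The cost is $Dn$ minus the number of edges in the subgraph, so

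$$
\mathrm{OPT}\le(D/2+\eta)\,n.
$$

Next, suppose that (b) holds, and consider any feasible graph. Every guard is untied to at least one label agent in its cloud. Let it designate one such agent. Let $u_i$ be the number of guards designating $i$, and let $S=\{i:u_i\ge1\}$. Then $\sum_iu_i=tn$, and $S$ has between $1$ and $t$ agents in each cloud.

An agent $i\in S$ has at most $t-u_i$ ties. By (3),

$$
d_i\ \ge\ D-\kappa(t-u_i)\ =\ ku_i+1-\varphi(t-u_i)\ >\ ku_i.
$$

Since $d_i$ is an integer, $d_i\ge ku_i+1$. The sum $\sum_{i\in S}d_i$ counts a link twice only if it lies inside $S$. The cost is therefore at least

$$
ktn+|S|-(1+\eta)|S|\ \ge\ (D-1-\eta t)\,n.
$$

The ratio of the two bounds tends to $2-2/D$ as $\eta\to0$. For small enough $\eta$, a $(2-2/D-\epsilon)$-approximation would distinguish the cases of Lemma A.1 with bounded error. ∎

## B Proofs of Corollary 4.2 and Propositions 4.3 and 5.1

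**Corollary 4.2.** Take the instance of Theorem 4.1 for ratio $1/\kappa$. Exchange investors and free riders, but let each agent keep her slope. The ratio becomes $\kappa$. Make $H$ the initial graph and keep the costs. Replace each threshold $\theta_i$ by the total slope of $i$'s neighbors in $H$, minus $\theta_i$. Then $G$ is feasible for the old instance exactly when $H\setminus G$ is feasible for the new one, at the same cost. ∎

**Proposition 4.3.** Manurangsi [2017] proved the following under ETH, for every constant $\epsilon>0$. No polynomial-time algorithm distinguishes graphs containing an $h$-clique from graphs in which every $h$ vertices span fewer than $\epsilon\binom h2$ edges, where $h$ is part of the input.

Given such a graph on $N$ vertices, with $h\ge3$, set $\kappa=h-1$ and start with no altruism. The vertices are investors with threshold $h-1$, and the edges are links of cost $1$. Add $h-1$ spare investors with threshold $0$, adjacent to all vertices at cost $1$. Add one free rider with threshold $N-h$, adjacent to all vertices at cost $0$.

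If there is a clique, buy its links and tie all other vertices to the free rider. This costs $\binom h2$. In the other case, any feasible graph leaves some $h$ vertices untied, and each of them needs $h-1$ links. This costs more than $h(h-1)-\epsilon\binom h2=(2-\epsilon)\binom h2$. ∎

**Proposition 5.1.** Removing a link never helps. Consider the variant in which a newly bought link counts only for the investor who pays for it. Its optimum is at most $2\,\mathrm{OPT}$, because both endpoints can buy each new link of an optimal solution. Any solution of the variant gives a feasible graph of no greater cost.

The variant separates over clusters. In one cluster, enumerate the states of the at most $\binom t2$ edges between free riders. Then process its investors by dynamic programming. The state records the total $\sum\Delta_j^+$ received so far by each free rider, which gives polynomially many states. An investor has at most $2^t$ choices of ties. For each choice, her cheapest set of links is a Knapsack problem with polynomially bounded integer values. Thus the variant can be solved exactly in polynomial time. ∎

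## C Proof of Theorem 5.3

Let $K=k+1=\lceil\kappa\rceil$. We may assume that the instance is feasible. We never add an edge between free riders, so free rider $j$ simply has capacity $\lfloor\theta_j\rfloor$ for ties. Links in the initial graph are treated as purchases of cost $0$. For a tie $e$, let $\gamma_e^1$ and $\gamma_e^0$ be the costs of having it present and absent.

Add spare investors with threshold $0$, so that every investor $i$ has at least $\lceil\theta_i\rceil$ links available. Each new link costs more than four times the sum of all original costs. A $4$-approximation uses none of them.

### Blocks

Fix an investor with threshold $\theta>0$. Rank her links by increasing cost, and let $p_\ell$ be the cost of the link of rank $\ell$. Put

$$
L=\lceil\theta/\kappa\rceil,\qquad r_0=0,\qquad r_u=\lceil\theta-\kappa(L-u)\rceil\quad(1\le u\le L).
$$

With $m$ ties she needs $r_u$ links, where $u=(L-m)_+$. Investors with $\theta\le0$ have $L=0$.

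Her $u$-th *block* has *regular slots* with indices $r_{u-1}+1,\dots,r_u$. The first block has at most $K$ regular slots, and every later block has $k$ or $K$. Call a block *long* if it has $K$ regular slots, and *short* otherwise.

A short block that comes after some long block also gets one *padding slot*. Its index is the first index of the latest long block before it. Every block now has at most $K$ slots. A slot of index $\ell$ has *price* $p_\ell$, and $w_b$ denotes the total price of block $b$.

**Lemma C.1.** *(a) If $u\le v$, the indices $r_{u-1}+1,\dots,r_u$ can be mapped injectively to slots of block $v$ without decreasing any index.*

*(b) The padding in the first $u$ blocks has total price at most $\frac{t-1}{D}(p_1+\dots+p_{r_u})$.*

*Proof.* (a) Let $u<v$. The regular slots of block $v$ suffice unless block $u$ is long and block $v$ is short. In that case the padding slot of block $v$ takes the first index.

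(b) Any $t$ consecutive blocks after the first have at least $\lfloor t\kappa\rfloor\ge kt+1$ regular slots. So a long block is followed by a run of $j\le t-1$ short blocks. Among the first $u$ blocks, group each long block with its run. The group has $K+jk$ regular slots, each at least as expensive as each of its $j$ padding slots. Finally, $j/(K+jk)\le(t-1)/D$. ∎

### Choosing the Ties

Given a vector $y\ge0$ indexed by blocks, choose ties within the capacities, and let each tie *serve* at most one block of its investor. Pay the tie costs, plus $y_b$ for each unserved block $b$. Let $R(y)$ be the minimum total payment. It can be computed by minimum-cost flow.

Write $y\wedge y'$ and $y\vee y'$ for the coordinatewise minimum and maximum. For a set $A$ of blocks, write $y[A]$ for $y$ with the coordinates in $A$ set to zero.

**Lemma C.2.** *$R$ is non-decreasing, concave and supermodular. That is, in addition to the first two properties, $R(y\wedge y')+R(y\vee y')\ge R(y)+R(y')$.*

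*Proof.* $R$ is a minimum of non-decreasing affine functions, which gives the first two claims. The flow problem is totally unimodular. Dualize the constraint that the ties and unserved blocks of investor $i$ number at least $L_i$, and dualize the capacities. This gives

$$
R(y)=\max_{\alpha,\pi\ge0}\ \sum_b\min(\alpha_{i(b)},y_b)-\sum_j\lfloor\theta_j\rfloor\pi_j+\sum_{\text{ties }e=ij}\min(\gamma_e^0,\ \gamma_e^1-\alpha_i+\pi_j),
$$

where $i(b)$ is the owner of $b$. Each term is supermodular in $(y,\alpha,\pi)$, being linear, a minimum of two coordinates, or a concave function of a difference. Maximizing out some coordinates over a lattice preserves supermodularity [Topkis, 1978]. ∎

Applying the lemma to $y\wedge y''$ and $y'$, and using monotonicity, shows that for $y\ge y'$,

$$
R(y)-R(y\wedge y'')\ \ge\ R(y')-R(y'\wedge y''). \tag{6}
$$

In particular, $R(y)-R(y[A])\ge R(y')-R(y'[A])$.

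### Stars

A *star* $s$ consists of a block, called its *center*, and a set of links at the center's owner. Each link *fills* one slot of the center and one slot of some block at its other endpoint. Distinct links fill distinct slots. At both endpoints, the index of the slot must be at most the rank of the link. For fixed $\kappa$ there are polynomially many stars.

The cost $\gamma(s)$ is the cost of the links plus the price of the center's unfilled slots. It is at least $w_b$, where $b$ is the center. The vector $y^s$ is zero at the center. At any other block, it equals the price of the slots that $s$ leaves unfilled.

For a set $\mathcal S$ of stars, define

$$
\gamma(\mathcal S)=\sum_{s\in\mathcal S}\gamma(s),\qquad y^{\mathcal S}=w\wedge\bigwedge_{s\in\mathcal S}y^s,\qquad Q(\mathcal S)=\gamma(\mathcal S)+R(y^{\mathcal S}).
$$

**Lemma C.3.** *If no two stars of $\mathcal S$ share a link, a feasible graph of cost at most $Q(\mathcal S)$ can be found in polynomial time.*

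*Proof.* Buy the links of $\mathcal S$ and use the ties attaining $R(y^{\mathcal S})$. For each unserved block $b$, fill its slots according to a star attaining $y_b^{\mathcal S}$, if there is one. The prices of its unfilled slots are included in $Q(\mathcal S)$, either through $y_b^{\mathcal S}$ or through the cost of a star centered at $b$. We use this money to buy the remaining links.

An investor who needs $r_u$ links has at least $u$ unserved blocks. Map the regular indices of her $j$-th block to her $j$-th unserved block by Lemma C.1(a), for each $j\le u$. Every index $\ell\le r_u$ now has either its own bought link, of rank at least $\ell$, or its own money, of amount at least $p_\ell$. Let $T$ be the set of these links.

Suppose that $\ell$ is the $j$-th smallest index with money. At most $\ell-j$ links of $T$ have rank at most $\ell$. So the $j$-th cheapest link outside $T$ costs at most $p_\ell$. Buying it for every $j$ gives the investor $r_u$ distinct links. ∎

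### The Algorithm

Let $M=\lceil K^{1/3}\rceil$, $\eta=M^{-2}$ and $w'=(1-\eta)w$. Let $A(\mathcal S)$ be the set of centers of $\mathcal S$, and define

$$
\Phi(\mathcal S)=\gamma(\mathcal S)+R\bigl(w'[A(\mathcal S)]\bigr)-R(w'),\qquad \Psi=Q+M\Phi.
$$

The penalty $\Phi$ measures how much the centers cost beyond what they save in the flow problem. Giving it a large weight follows the idea of cost scaling in facility location [Charikar and Guha, 2005]. Setting a coordinate to zero lowers $R$ by at most that coordinate, so

$$
\Phi(\mathcal S)\ge\eta\,\gamma(\mathcal S)\ge0. \tag{7}
$$

By (6), the set functions $Q$, $\Phi$ and $\Psi$ are supermodular.

Start with $\mathcal S=\emptyset$. While some star shares no link with $\mathcal S$ and decreases $\Psi$, add it. Then apply Lemma C.3. Stars are never removed, so this takes polynomial time. From now on $\mathcal S$ is the final set. With $W=R(w)$, we have

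$$
Q(\mathcal S)+M\Phi(\mathcal S)\le\Psi(\emptyset)=W. \tag{8}
$$

### Comparison with the Optimum

Fix an optimal graph, with tie cost $\omega$. For each investor who needs $r_u$ links in it, put her first $u$ blocks into a set $B$. Place her $r_u$ lowest-ranked links of the optimal graph into the regular slots, in order. The $\ell$-th of them has rank at least $\ell$.

Call a link *shared* if it is placed at both endpoints. Let $\Lambda\le\mathrm{OPT}$ be the total cost of the shared links. For $b\in B$, let $z_b\ge w_b$ be the cost of the links placed in $b$ plus the price of its padding. Put

$$
Z=\omega+\sum_{b\in B}z_b,\qquad \beta=1+\frac{t-1}{D}=\frac{Kt}{D}\le2.
$$

The optimal ties can serve all blocks outside $B$. Together with Lemma C.1(b), this gives

$$
W\le Z\le\beta\,(\mathrm{OPT}+\Lambda),\qquad 2\Lambda\le Z. \tag{9}
$$

By (7), (8) and (9), $Q(\mathcal S)\le4\,\mathrm{OPT}$. This is the first guarantee. The second rests on the following lemma.

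**Lemma C.4.** *As $K\to\infty$, $\;Q(\mathcal S)\le Z-2\Lambda/K+O(K^{-4/3}\log K)\,Z$.*

*Proof.* We may assume $Q(\mathcal S)\ge Z-Z/K$, since otherwise $2\Lambda\le Z$ gives the claim. Then (7), (8) and (9) yield

$$
Z-W\le\frac ZK,\qquad \Phi(\mathcal S)\le\frac Z{KM},\qquad \gamma(\mathcal S)\le\frac{MZ}{K}. \tag{10}
$$

For $b\in B$, let $s_b$ be the star with center $b$ formed by the shared links placed in $b$ that $\mathcal S$ does not use. Its links fill the slots in which they were placed, so $\gamma(s_b)\le z_b$. Let $\mathcal O=\{s_b:b\in B\}$. The distinct links of $\mathcal O$ have total cost $\Lambda'\ge\Lambda-\gamma(\mathcal S)$, and each lies in exactly two of its stars.

Let $\mathcal T$ contain each star of $\mathcal O$ independently with probability $\tau=(\ln K)/K$. No single star of $\mathcal O$ decreases $\Psi$ when added to $\mathcal S$. By supermodularity, $\Psi(\mathcal S\cup\mathcal T)\ge\Psi(\mathcal S)$. Therefore

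$$
Q(\mathcal S)\le\mathbb E\,Q(\mathcal S\cup\mathcal T)+M\bigl(\mathbb E\,\Phi(\mathcal S\cup\mathcal T)-\Phi(\mathcal S)\bigr). \tag{11}
$$

*The penalty term.* For a supermodular function, the sampling lemma of Feige, Mirrokni and Vondrák [2011] gives

$$
\mathbb E\,\Phi(\mathcal S\cup\mathcal T)\le(1-\tau)\Phi(\mathcal S)+\tau\,\Phi(\mathcal S\cup\mathcal O).
$$

Every block of $B$ is a center of $\mathcal O$, and $R(w')\ge(1-\eta)W$. Hence, by (10),

$$
\Phi(\mathcal S\cup\mathcal O)\le\gamma(\mathcal S)+Z-(1-\eta)W=O(K^{-2/3})\,Z.
$$

The last term of (11) is thus at most $M\tau\cdot O(K^{-2/3})Z=O(K^{-4/3}\log K)\,Z$.

*The main term.* Let $A=A(\mathcal S)$ and $\bar y=\mathbb E\,y^{\mathcal T}$. Since $y^{\mathcal S\cup\mathcal T}\le y^{\mathcal T}[A]$ and $R$ is non-decreasing and concave,

$$
\mathbb E\,Q(\mathcal S\cup\mathcal T)\le\gamma(\mathcal S)+\tau\sum_{b\in B}z_b+R(\bar y[A]).
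$$

A block is a center of $\mathcal T$ with probability at most $\tau$. Each of its slots is filled by a star of $\mathcal T$ centered elsewhere with probability at most $\tau$. Hence $\bar y\ge(1-2\tau)w\ge w'$ for large $K$. By (6),

$$
R(\bar y)-R(\bar y[A])\ \ge\ R(w')-R(w'[A])\ =\ \gamma(\mathcal S)-\Phi(\mathcal S).
$$

Bounding $R(\bar y)$ by means of the optimal ties, we obtain

$$
\mathbb E\,Q(\mathcal S\cup\mathcal T)\le\Phi(\mathcal S)+\omega+\sum_{b\in B}(\tau z_b+\bar y_b). \tag{12}
$$

Fix $b\in B$. List the costs of the links of $s_b$ as $\lambda_1\ge\dots\ge\lambda_K$, appending zeros if necessary. Each of these links also lies in a second star of $\mathcal O$. These second stars are distinct, because $H$ is simple.

If $s_b\in\mathcal T$, then $y_b^{\mathcal T}=0$. If the second star of the $j$-th link is in $\mathcal T$, then $y_b^{\mathcal T}\le z_b-\lambda_j$. Using the first such $j$, and then Chebyshev's sum inequality,

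$$
\bar y_b\le(1-\tau)\Bigl(z_b-\sum_{j=1}^K\tau(1-\tau)^{j-1}\lambda_j\Bigr)\le(1-\tau)\Bigl(z_b-\frac{1-(1-\tau)^K}{K}\sum_{j=1}^K\lambda_j\Bigr).
$$

We have $(1-\tau)^K\le1/K$. Summing over $b$, (12) becomes

$$
\mathbb E\,Q(\mathcal S\cup\mathcal T)\le\Phi(\mathcal S)+Z-(1-\tau)\Bigl(1-\frac1K\Bigr)\frac{2\Lambda'}{K}.
$$

By (9) and (10), the right side is at most $Z-2\Lambda/K+O(K^{-4/3})\,Z$. Substituting into (11) proves the lemma. ∎

Finally, $\beta\ge2/K$ and $\Lambda\le\mathrm{OPT}$, so (9) gives

$$
Z-\frac{2\Lambda}{K}\le\Bigl(2\beta-\frac2K\Bigr)\mathrm{OPT}=\Bigl(2-\frac2D+2\Bigl(\frac tD-\frac1K\Bigr)\Bigr)\mathrm{OPT}\le\Bigl(2-\frac2D+\frac{2}{kK}\Bigr)\mathrm{OPT},
$$

where the last step uses $t/D\le1/k$. Since $Z\le4\,\mathrm{OPT}$, Lemmas C.3 and C.4 give the ratio $2-2/D+O(\kappa^{-4/3}\log\kappa)$. ∎
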